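# What Is a Smooth Transition Ratio Worth? Minimax Transfer $Q$-Learning with Rough Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-weighted targeting transfers trajectories between Markov decision processes through the ratio of their transition densities. Its existing analysis estimates the densities first, and therefore needs them to be smooth. We ask what a $\beta$-smooth ratio is worth on its own, with $d$-dimensional states and no smoothness of either transition kernel. The ratio then cannot be estimated uniformly consistently, yet it still speeds up the estimation of $Q^*$. We determine the minimax rate for all source and target sample sizes, up to logarithms in two specified regimes. The target sample faces a regression problem of smoothness $\beta/2$ for arbitrary kernels, $\min\{\beta,\beta/2+d/4\}$ for bounded transition densities, and $\beta$ when the behavior policies are also logged. Propensities therefore change the minimax exponent, although $Q^*$ does not depend on them. In high dimensions a further source term appears, which comes from the detection threshold of bipartite block models. For hierarchical composition models, we remove every assumption on the individual transition densities.

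## 1 Introduction

Offline reinforcement learning (RL) for a small target population can benefit from a large sample collected on a related population. If the two populations have different dynamics, pooling their Bellman responses creates bias. Chai, Chen and Fan (2025), hereafter CCF, remove this bias by *re-weighted targeting* (RWT). They multiply the continuation value of each source transition by the ratio
$$\omega_t(s,a,s')=p_t^{(0)}(s'\mid s,a)\big/p_t^{(1)}(s'\mid s,a)$$
of target to source transition densities. They call the transitions *transferable* when this ratio is simpler than the densities.

RWT uses only the ratio, but the guarantee of CCF also requires both densities to be bounded and smooth. A smooth ratio says that the populations differ in a simple way. It does not say that their common dynamics are simple. This raises the question studied here: **how much transfer does the ratio alone provide?**

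Suppose that $Q^*$ is $\alpha$-smooth and $\omega$ is $\beta$-smooth, and that the rewards agree. With $n$ target and $N$ source trajectories, we show that the minimax squared error is
$$\min\Big\{n^{-\frac{2\alpha}{2\alpha+d}},\ \ n^{-\frac{2\beta_*}{2\beta_*+d}}+N^{-\frac{2\alpha}{2\alpha+d}}+N^{-\frac{4\alpha\beta}{d(2\alpha+\beta)}}\Big\},$$
up to the logarithms specified in Theorem 6. The effective smoothness $\beta_*$ is as follows.

| Setting | $\beta_*$ | A large source improves the rate iff |
|---|---|---|
| (I) Arbitrary kernels | $\beta/2$ | $\beta>2\alpha$ |
| (II) Bounded densities | $\min\{\beta,\ \beta/2+d/4\}$ | $\beta>\max\{\alpha,\ 2\alpha-d/2\}$ |
| (III) Bounded densities, logged policies | $\beta$ | $\beta>\alpha$ |

The target term of CCF corresponds to $\beta_*=\beta/2$. Our *contributions* are threefold. First, we attain that term with no assumption on the individual kernels, for general function classes. Second, we show that bounded densities allow a polynomially faster rate, attained by a spectral method in polynomial time. Third, we prove matching lower bounds. They show that an unrecorded behavior policy can conceal everything about a change in dynamics except its effect on the Bellman response.

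### 1.1 Related Works and What Is New Here

**Transfer in RL.** Importance-weighted transfer of samples goes back at least to Tirinzoni et al. (2018). The closest work is CCF, whose model and RWT responses we adopt. Chen et al. (2026) extend RWT to online learning under an assumed error bound for the estimated ratio. Luo, Gan and Cong (2026) treat sparse discrepancies between sieve coefficients. Guo (2026) proves minimax optimality of a pooled rate when the tasks share one function. To our knowledge, no minimax rate for $Q^*$ under a smooth transition ratio has been published.

**Transfer in regression and ratio estimation.** Cai and Pu (2024) and Lin and Reimherr (2024) study simple offsets between regression functions. Their theory does not apply here, because a smooth ratio integrated against a rough kernel produces a rough offset. Unconditional density ratios can be fitted directly (Kanamori, Hido and Sugiyama, 2009), at the optimal rate even for rough densities (Holzmann and Meister, 2026). Proposition 4 shows that the latter fact fails for conditional densities.

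**Ideas taken from elsewhere.** Judging a transition model by its value predictions follows Farahmand, Barreto and Nikovski (2017) and Ayoub et al. (2020). Our spectral step and the associated lower bound adapt ideas from bipartite block models and unbalanced subspace estimation (Florescu and Perkins, 2016; Cai et al., 2021). Undersmoothing with separate folds is familiar in semiparametric estimation (Newey and Robins, 2018). Hiding a signal in rapidly varying propensities is the idea of Robins and Ritov (1997). One packing argument uses the entropy method of Spencer (1985).

### 1.2 Organization

Section 2 sets up the problem, Section 3 describes the estimators, and Section 4 states the rates. All proofs are in the supplementary material.

## 2 Transfer RL with Rough Transitions

### 2.1 Tasks and Data

The state space is $\mathcal S=[0,1]^d$, and there are $J\ge2$ actions. The horizon is $T\ge2$ and the discount factor is $\gamma\in(0,1]$. We write $x=(s,a)\in\mathcal X$ for a state-action pair and $y$ for the next state. The measure $dx$ is Lebesgue measure times the uniform law on actions, and $\|\cdot\|$ is the $L^2$ norm.

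Task $0$ is the target and task $1$ is the source. Task $i$ has kernels $P_t^{(i)}$, rewards in $[0,1]$ with means $r_t^{(i)}$, and a Markov behavior policy $\pi_t^{(i)}$. We observe $n$ target and $N$ source trajectories, all independent. The goal is to estimate
$$Q_t^*=r_t^{(0)}+\gamma P_t^{(0)}V_{t+1}^*,\qquad V_t^*=\max_aQ_t^*(\cdot,a),\qquad V^*_{T+1}=0.$$

Throughout, $P_t^{(0)}(dy\mid x)=\omega_t(x,y)P_t^{(1)}(dy\mid x)$ for $t<T$, and we set $\omega_T=1$. Put $\delta_t=r_t^{(0)}-r_t^{(1)}$ and $Q_t^{\rm agg}=Q_t^*-\delta_t$. For a stage-$t$ source transition $(X,R,Y)$, the RWT identity of CCF reads
$$\mathbb E^{(1)}\big[R+\gamma\,\omega_t(X,Y)V^*_{t+1}(Y)\mid X\big]=Q_t^{\rm agg}(X).\tag{1}$$

### 2.2 Similarity Conditions

Fix $\Upsilon\ge4$ and $L\ge2$. Let $\mathcal C^\tau$ be the Hölder ball of order $\tau>0$ and radius $L$, imposed separately for each action.

**Assumption 1 (Coverage).** In each task $i$, the stage-$t$ state-action pair has a density $\mu_t^{(i)}$ with values in $[1/\Upsilon,\Upsilon]$.

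**Assumption 2 (Smoothness).** For all $t$, we have $Q_t^*\in\mathcal C^\alpha$, $\delta_t\in\mathcal C^\rho$ and $\omega_t\in\mathcal C^\beta$. The ratio is viewed as a function of $2d$ variables.

**Assumption 3 (Bounded Transitions).** Each $P_t^{(i)}$ has a density $p_t^{(i)}$ with values in $[1/\Upsilon,\Upsilon]$.

We compare three settings.

- **(I)** Assumptions 1 and 2 hold.
- **(II)** Assumptions 1–3 hold.
- **(III)** Assumptions 1–3 hold, and the learner knows both behavior policies and the ratio of the two initial state densities.

Assumption 3 is Assumption 4(i) of CCF. Their Assumption 4(ii), smoothness of the densities, is never imposed. In each setting the minimax risk is
$$\mathfrak R(n,N)=\inf_{\hat Q}\ \sup\ \max_{t\le T}\ \mathbb E\|\hat Q_t-Q_t^*\|^2,$$
where the supremum runs over all admissible pairs of tasks and behavior policies. Constants in $\lesssim$ and $\asymp$ may depend on $d,J,T,\gamma,\Upsilon$ and the function classes.

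### 2.3 The Challenge: The Ratio Cannot Be Learned

**Proposition 4.** *In setting (II) there is $c>0$ such that, for all $n$ and $N$,*
$$\inf_{\hat\omega}\ \sup\ \mathbb E\|\hat\omega-\omega_1\|^2\ge c .$$

A guarantee that passes through the $L^2$ error of an estimated ratio is therefore uninformative in the worst case. Our estimators learn only the effect of the ratio on the left side of (1).

## 3 Transfer $Q$-Learning without Density Estimation

Each sample is split into a bounded number of equal folds, and every stage uses fresh folds. We keep writing $n$ and $N$ for the fold sizes.

All estimators run backward in $t$. At stage $t$, let $\hat V=\max_a\hat Q_{t+1}(\cdot,a)$, with $\hat V=0$ at $t=T$. The *target response* is $R+\gamma\hat V(Y)$. For a candidate ratio $w$, the *$w$-response* of a source transition is $R+\gamma w(X,Y)\hat V(Y)$. Every $\hat Q_t$ is clipped to $[0,T]$.

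### 3.1 Selecting the Ratio by Bellman Fit

Let $\mathcal G_1,\mathcal G_2,\mathcal G_4$ be finite sets of candidates for $Q_t^{\rm agg},\delta_t,\omega_t$. The indices match the classes of CCF.

> **Algorithm 1** (stage $t$).
> 1. For each $w\in\mathcal G_4$, let $\hat Q_w\in\mathcal G_1$ be the least squares fit to the source $w$-responses.
> 2. Let $\hat Q_t$ be the least squares fit to the target responses over $\{\hat Q_w+g:\ w\in\mathcal G_4,\ g\in\mathcal G_2\}$.

### 3.2 Spectral Re-Weighted Targeting

Call $k$ *dyadic* if it is a power of $2^d$, and partition $\mathcal S$ into $k$ equal cubes. Let $\mathcal F_k$ contain the functions on $\mathcal X$ that are polynomial on each cube for each action, with coordinate degrees at most $\max\{\alpha,\beta,\rho\}$. Define $\mathcal W_k$ on $\mathcal X\times\mathcal S$ in the same way. Its *cells* are the sets cube $\times$ action $\times$ cube. Let $\Phi_k$ and $\Psi_k$ be the orthonormal piecewise Legendre bases of $\mathcal F_k$ and $\mathcal W_k$.

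Given an accuracy $\epsilon$, put $\ell=\log(1/\epsilon)$. With $\beta_*$ as in (3) below, choose dyadic numbers
$$m\asymp\epsilon^{-d/\alpha},\qquad k_1\asymp\epsilon^{-d/\beta},\qquad D\asymp\epsilon^{-d/\beta_*}\,\ell^{\,3\cdot\mathbf 1\{\beta=d/2\}},\qquad k_0\asymp\sqrt D .$$
The *levels* are the dyadic $k$ with $k_0<k\le k_1$. For each level, set
$$a_k=k^{1/2-\beta/d},\qquad D_k=\Big\lceil D\,a_k^{2/3}\Big/\sum_{\text{levels }j}a_j^{2/3}\Big\rceil .$$
Write $\Phi=\Phi_m$.

> **Algorithm 2** (stage $t$).
> 1. On one source fold, compute the averages $\hat\Sigma$ of $\Phi\Phi^\top$, $\hat b$ of $R\Phi$, and $\hat A_k$ of $\gamma\hat V\Phi\Psi_k^\top$. Compute copies $\hat A_k'$ on a second fold.
> 2. For each level $k$, let $U_k$ be spanned by the top $2D_k$ left singular vectors of $\hat A_k\hat A_k'^\top$.
> 3. Put $U=\operatorname{span}(\hat b)+\operatorname{range}(\hat A_{k_0})+\sum_kU_k$.
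> 4. Let $\hat Q_t$ be the truncated least squares fit to the target responses over $\{\Phi^\top\hat\Sigma^+u:u\in U\}+\mathcal F_D$.

Here $^+$ denotes the pseudo-inverse. The source identifies $O(D)$ directions in which a smooth ratio can appreciably move $Q_t^*$, and the target fits their coefficients. Using two independent copies in step 2 removes the bias of $\hat A_k\hat A_k^\top$.

### 3.3 Re-Weighted Targeting with Logged Policies

This estimator is needed only for $\beta>d/2$. Let $\Psi=\Psi_{k_1}$, use batches of size $n'\asymp k_1/\epsilon^2$, and fix an integer $H>2\beta/(2\beta-d)$. Let $\nu$ be the ratio of the target to the source initial density.

> **Algorithm 3.** For $t=1,\dots,T-1$:
> 1. Give each source trajectory the weight
> $$\hat W_t=\nu(s_1)\prod_{j\le t}\frac{\pi_j^{(0)}(a_j\mid s_j)}{\pi_j^{(1)}(a_j\mid s_j)}\prod_{j<t}\hat\omega_j(s_j,a_j,s_{j+1}).$$
> 2. On fresh batches, compute stage-$t$ source averages $\hat\Gamma_0,\dots,\hat\Gamma_H$ of $\hat W_t\Psi\Psi^\top$ and target averages $\hat g_1,\dots,\hat g_H$ of $\Psi$.
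> 3. Starting from $\theta_0=0$, iterate $\theta_i=\theta_{i-1}+\hat\Gamma_0^+(\hat g_i-\hat\Gamma_i\theta_{i-1})$. Let $\hat\omega_t$ be $\Psi^\top\theta_H$ clipped to $[\Upsilon^{-2}/2,\,2\Upsilon^2]$.
>
> Then run backward on fresh folds. Fit the source $\hat\omega_t$-responses over $\mathcal F_m$, fit the target residuals over $\mathcal F_D$, and add the two truncated least squares fits.

## 4 Theoretical Results

### 4.1 Error Bounds for General Function Classes

**Theorem 5.** *Let Assumption 1 hold. Suppose $Q_t^{\rm agg}\in\mathcal H_1$, $\delta_t\in\mathcal H_2$ and $\omega_t\in\mathcal H_4$, where each $\mathcal H_i$ is uniformly bounded and has sup-norm metric entropy $O(\epsilon^{-1/\gamma_i})$. With suitable nets $\mathcal G_i\subset\mathcal H_i$, Algorithm 1 satisfies*
$$\max_t\mathbb E\|\hat Q_t-Q_t^*\|^2\lesssim\underbrace{N^{-\frac{2\gamma_1}{2\gamma_1+1}}}_{\text{source regression}}+\underbrace{n^{-\frac{2\gamma_2}{2\gamma_2+1}}}_{\text{reward difference}}+\underbrace{n^{-\frac{2\gamma_4}{2\gamma_4+1}}}_{\text{transition ratio}}.\tag{2}$$

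**Remark 1 (Comparison with CCF).** A Hölder ball of order $\tau$ in $j$ variables has entropy $O(\epsilon^{-j/\tau})$. The hierarchical composition models of CCF have boundedly many Lipschitz components. Composing nets of the components therefore gives the entropy condition, with $\gamma_i$ equal to their dimension-adjusted smoothness.

Corollary 12 of CCF contains the three terms in (2), together with a term $N^{-2\gamma_3/(2\gamma_3+1)}$ for estimating the source density. Theorem 5 removes this term and allows singular kernels. Algorithm 1 is an exhaustive search, and we make no computational claim for it.

### 4.2 Minimax Rates

Write $\mathcal E_n(\tau)=n^{-2\tau/(2\tau+d)}$ and $\kappa=\dfrac{4\alpha\beta}{d(2\alpha+\beta)}$. Define
$$\beta_*=\begin{cases}\min\{\rho,\ \beta/2\}&\text{in (I)},\\ \min\{\rho,\ \beta,\ \beta/2+d/4\}&\text{in (II)},\\ \min\{\rho,\ \beta\}&\text{in (III)}.\end{cases}\tag{3}$$

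**Theorem 6.** *In each setting, for all $\alpha,\beta,\rho>0$ and all $n,N\ge1$,*
$$\mathfrak R(n,N)\gtrsim\min\Big\{\underbrace{\mathcal E_n(\alpha)}_{\text{no transfer}},\ \ \underbrace{\mathcal E_n(\beta_*)}_{\text{fitting the shift}}+\underbrace{\mathcal E_N(\alpha)}_{\text{source regression}}+\underbrace{N^{-\kappa}}_{\text{finding the directions}}\Big\}.\tag{4}$$
*In (I), the reverse inequality holds, and the rate is the same if the policies are logged. In (II) and (III), the reverse inequality holds after two changes:*

- *$N^{-\kappa}$ is replaced by $(\log(2N)/N)^\kappa$;*
- *if $\beta=d/2$, then $n$ is replaced by $n/\log^3(2n)$ in $\mathcal E_n(\beta_*)$.*

Comparing $\beta_*$ with $\alpha$ gives the exact condition for useful transfer.

**Corollary 7.** *There is a sequence $N=N(n)$ with $\mathfrak R(n,N)=o(\mathcal E_n(\alpha))$ if and only if $\rho>\alpha$ and the condition in the last column of the table in Section 1 holds.*

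**Remark 2 (Advantage of bounded densities).** At resolution $k$ the ratio has about $k^2$ coefficients. Integration against a bounded density is an operator on these coefficients whose squared Hilbert–Schmidt norm is only $O(k)$. Most directions of the ratio therefore barely affect $Q^*$. The target term $\mathcal E_n(\beta/2)$ of CCF is thus polynomially improvable under their own boundedness assumption, and optimal without it.

**Remark 3 (Advantage of logged policies).** Settings (II) and (III) can have different exponents only when $\beta>d/2$. For $d=2$, $\alpha=1$, $\beta=\rho=2$ and large $N$, the three settings have rates
$$n^{-1/2},\qquad n^{-3/5},\qquad n^{-2/3}.$$
The first is also the rate without transfer. In the lower bound for (II), the rewards agree, both initial laws are uniform, and the source policy is uniform. The gap is caused entirely by the unknown target policy, and no finite source sample closes it.

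**Remark 4 (An elbow in the source sample).** The term $N^{-\kappa}$ decays more slowly than $\mathcal E_N(\alpha)$ exactly when $d/\beta>2+d/(2\alpha)$. For $\alpha=1$ and $\beta=3/2$ this means $d>12$. In this range, a source sample large enough to fit an $\alpha$-smooth function can be too small to transfer it. Outside this range and its boundary, and for $\beta\ne d/2$, Theorem 6 is sharp up to constants.

## 5 Conclusion

A smooth transition ratio supports transfer even when it cannot be learned. Its value depends on whether the dynamics spread out the next state and on whether the behavior policies were recorded.

Our bounds hold in expectation, for one source, a fixed horizon and known smoothness. As in CCF, the constants may grow exponentially with $T$. The lower bounds use rough kernels, so they do not determine the rate when the transition densities are also smooth.

---

# Supplementary Material

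Appendix A fixes notation and lists the tools. Appendix B proves Theorem 5 and the upper bounds in (I) and (II). Appendix C proves the upper bound in (III). Appendix D proves the lower bounds and Proposition 4.

## A Notations and Tools

For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. "With high probability" (w.h.p.) means with probability at least $1-\epsilon^{C}$, for any prescribed constant $C$. This permits union bounds over polynomially many events in $1/\epsilon$.

At each point only boundedly many basis functions are nonzero, and
$$|\Phi_m|^2\lesssim m,\qquad|\Psi_k|^2\lesssim k^2,\qquad\int\Psi_k\Psi_k^\top dy\preceq Ck\,I .$$
Projection onto $\mathcal F_k$ or $\mathcal W_k$ approximates a $\mathcal C^\tau$ function within $O(k^{-\tau/d})$ in sup norm, for $\tau\in\{\alpha,\beta,\rho\}$. By Assumption 1, all design-weighted $L^2$ norms on $\mathcal X$ are equivalent to $\|\cdot\|$.

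In (T1) and (T2), there are $n$ i.i.d. observations with design law $\mu$, regression function $g^*$, and responses bounded by $K$.

**(T1)** (Györfi et al., 2002, Theorem 7.1.) Least squares over a finite class $\mathcal G$ bounded by $K$ satisfies
$$\mathbb E\|\hat g-g^*\|_\mu^2\le2\min_{g\in\mathcal G}\|g-g^*\|_\mu^2+CK^2(1+\log|\mathcal G|)/n .$$

**(T2)** (Mourtada et al., 2021, Theorem 1.) Minimum-norm least squares over a linear space $\mathcal G$, truncated to $[-K,K]$, satisfies
$$\mathbb E\|\hat g-g^*\|_\mu^2\le\inf_{g\in\mathcal G}\|g-g^*\|_\mu^2+8K^2\dim\mathcal G/(n+1).$$

**(T3)** (A consequence of Tropp, 2012, Theorem 1.6.) Let a random matrix $Z$ have dimensions polynomial in $1/\epsilon$. Suppose $\|Z\|\le K$, and that $\|\mathbb EZZ^\top\|$ and $\|\mathbb EZ^\top Z\|$ are at most $v$. The average of $N$ independent copies is w.h.p. within $O(\sqrt{\ell v/N}+\ell K/N)$ of $\mathbb EZ$ in operator norm.

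**Reduction to one stage.** Let $e_V=\|\hat V-V_{t+1}^*\|$. The target responses have regression function $\bar Q=r_t^{(0)}+\gamma P_t^{(0)}\hat V$. The source $\omega_t$-responses have regression function $\bar Q-\delta_t$. Jensen's inequality and Assumption 1 give
$$\|\bar Q-Q_t^*\|=\|(\bar Q-\delta_t)-Q_t^{\rm agg}\|\lesssim e_V.\tag{5}$$
Also $e_V^2\le J\|\hat Q_{t+1}-Q_{t+1}^*\|^2$. By backward induction, a risk bound $O(\epsilon^2)$ follows once we show
$$\mathbb E\|\hat Q_t-Q_t^*\|^2\lesssim\epsilon^2+\mathbb Ee_V^2.\tag{6}$$
The estimates are bounded, so we may assume that $\epsilon$ is small.

## B $Q^*$ Error Bounds without Logged Policies

We condition on $\hat V$ and drop the index $t$.

### B.1 Proof of Theorem 5 and of the Upper Bound in (I)

Let $\mathcal G_i$ be a minimal $\epsilon_i$-net of $\mathcal H_i$, where $\epsilon_1^2,\epsilon_2^2,\epsilon_4^2$ are the three terms in (2). Fix $w\in\mathcal G_4$ with $\|w-\omega\|_\infty\le\epsilon_4$.

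By (5), the regression function of the $w$-responses is within $O(\epsilon_4+e_V)$ of $Q^{\rm agg}$. Hence (T1) gives
$$\mathbb E\|\hat Q_w-Q^{\rm agg}\|^2\lesssim\epsilon_1^2+\epsilon_4^2+e_V^2 .$$
Given the source fold, the class in step 2 is fixed. Its log-cardinality is
$$O(\epsilon_2^{-1/\gamma_2}+\epsilon_4^{-1/\gamma_4})=O(n\epsilon_2^2+n\epsilon_4^2).$$
It contains $\hat Q_w+g$ for some $g$ with $\|g-\delta\|_\infty\le\epsilon_2$. A second use of (T1), with (5), yields (6) with $\epsilon^2=\epsilon_1^2+\epsilon_2^2+\epsilon_4^2$. This proves Theorem 5.

Applying (T2) to the target alone, over $\mathcal F_m$ with $m\asymp n^{d/(2\alpha+d)}$, gives risk $O(\mathcal E_n(\alpha))$ in every setting. **In the remaining upper bounds we may therefore assume $\beta_*>\alpha$.** Then $Q^{\rm agg}$ has bounded Hölder norm of order $\alpha$. Theorem 5 with $(\gamma_1,\gamma_2,\gamma_4)=(\alpha/d,\rho/d,\beta/(2d))$ gives the upper bound in (I). ∎

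### B.2 The Spectral Step

**Lemma 8.** *Let $h$ be bounded on $\mathcal X\times\mathcal S$, and let $\mathcal Tw$ be either $\int wh\,dy$ or $\int wh\,dx$. Then $\|\mathcal Tw\|\lesssim\|w\|$. If $w$ is supported on one cell of $\mathcal W_k$, then $\|\mathcal Tw\|^2\lesssim\|w\|^2/k$. The restriction of $\mathcal T$ to $\mathcal W_k$ has squared Hilbert–Schmidt norm $O(k)$.*

*Proof.* The first two claims follow from Cauchy–Schwarz, since each section of a cell has measure at most $1/k$. For the third, sum the second over the $O(k^2)$ basis functions. ∎

Let $A_k=\mathbb E\hat A_k$. Under Assumption 3, the function $h=\gamma\mu^{(1)}p^{(1)}\hat V$ is bounded. The vector $\Psi_k(x,y)$ is the coefficient vector of a function supported on one cell. Lemma 8 and Bessel's inequality thus give
$$\|A_k\|\lesssim1,\qquad\|A_k\|_F^2\lesssim k,\qquad\sup_{x,y}|A_k\Psi_k(x,y)|^2\lesssim k.\tag{7}$$

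**Lemma 9.** *Suppose $k\le m$ and $D_k\le m$. Let $\hat\Pi_k$ be the projector onto $U_k$. For every fixed vector $\theta$,*
$$\mathbb E|(I-\hat\Pi_k)A_k\theta|^2\lesssim\zeta|\theta|^2,\qquad\zeta=\frac k{D_k}+\frac{\ell(m+k\sqrt m)}N .$$

*Proof.* Drop the index $k$ from $A_k,\Psi_k,\hat\Pi_k$, and take $|\theta|=1$. By (7) we may assume $\zeta\le1$. We will repeatedly use
$$\ell m/N\le\zeta,\qquad\ell k\sqrt m/N\le\zeta,\qquad\ell k/N\le(k/D_k)(\ell m/N)\le\zeta^2.\tag{8}$$
Put $\Xi=\hat A-A$, $\Xi'=\hat A'-A$ and $\hat G=\hat A\hat A'^\top$. Let $A_\perp$ be $A$ with its top $D_k$ singular components removed. By (7), $\|A_\perp\|^2\lesssim\zeta$ and $\sup|A_\perp\Psi|^2\lesssim k$.

*Step 1: noise times a fixed matrix.* For a fixed $M$, the matrix $\Xi M^\top$ is a centered average of copies of $\gamma\hat V\Phi(M\Psi)^\top$. The pair $(X,Y)$ has a bounded density, so (T3) applies with
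$$K\lesssim\sqrt m\,\sup|M\Psi|,\qquad v\lesssim\sup_x\int|M\Psi|^2dy+m\|M\|^2.\tag{9}$$
Taking $M=A_\perp$ gives, w.h.p.,
$$\|\Xi A_\perp^\top\|\lesssim\sqrt{\ell(k+m\zeta)/N}+\ell\sqrt{mk}/N\lesssim\zeta .$$
The same bound holds for $\Xi'A_\perp^\top$.

*Step 2: noise times noise.* A *block* of $\Xi'$ consists of the $O(k)$ columns that share a current-state cube and an action. Apply (T3), with $K\lesssim k\sqrt m$, to each column, to each vectorized block, and to the whole matrix. The respective variances are $O(m)$, $O(mk)$ and $O(m+k^2)$. By (8), w.h.p.,
$$\max|\text{column}|\lesssim1,\qquad\max\|\text{block}\|_F^2\lesssim\frac{\ell mk}N,\qquad\|\Xi'\|^2\lesssim\frac{\ell(m+k^2)}N .$$
The first bound gives $\sup|\Xi'\Psi|\lesssim k$. The second gives $\int|\Xi'\Psi|^2dy\lesssim\ell mk^2/N$, because only one block is active for each $x$. Now condition on $\Xi'$ and use (9) with $M=\Xi'$. W.h.p.,
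$$\|\Xi\,\Xi'^\top\|\lesssim\ell\sqrt{m^2+mk^2}/N+\ell k\sqrt m/N\lesssim\zeta .$$

*Step 3: the discarded singular values.* The matrix $\hat G$ differs from $(A_\perp+\Xi)(A_\perp+\Xi')^\top$ by a matrix of rank at most $2D_k$. By Steps 1 and 2, w.h.p.,
$$\|(I-\hat\Pi)\hat G\|=\sigma_{2D_k+1}(\hat G)\lesssim\zeta.\tag{10}$$

*Step 4: the vector $A\theta$.* Let $u=(AA^\top+\zeta I)^{-1}A\theta$. Then
$$A\theta=AA^\top u+\zeta u,\qquad|u|\le\zeta^{-1/2},\qquad|A^\top u|\le1 .$$
On the event (10), it follows that
$$|(I-\hat\Pi)A\theta|\lesssim\sqrt\zeta+|(\hat G-AA^\top)u| .$$
Expand the last vector as $\Xi A^\top u+A\Xi'^\top u+\Xi\,\Xi'^\top u$. For a fixed $w$, direct variance calculations and (7) give
$$\mathbb E|\Xi w|^2\lesssim\frac mN|w|^2,\qquad\mathbb E|A\Xi'^\top u|^2\lesssim\frac kN|u|^2,\qquad\mathbb E|\Xi'^\top u|^2\lesssim\frac{k^2}N|u|^2 .$$
By independence, the three terms have second moments of order at most $m/N$, $k/(N\zeta)$ and $mk^2/(N^2\zeta)$. Each is $O(\zeta)$ by (8).

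Finally, (10) fails with probability at most $1/m\le\zeta$, and $|A\theta|\lesssim1$ always. ∎

### B.3 Proof of the Upper Bound in (II)

Let $\epsilon^2$ be the sum of the three transfer terms in (4), with the logarithms stated in Theorem 6. Since $2/\kappa=d/\beta+d/(2\alpha)$, we have
$$n\gtrsim D/\epsilon^2,\qquad N\gtrsim m/\epsilon^2,\qquad N\gtrsim\ell k_1\sqrt m.\tag{11}$$
As $\beta\ge\beta_*>\alpha$, all levels satisfy $k\le m$ and $D_k\le m$ for small $\epsilon$.

Let $\omega^{[k]}$ be the projection of $\omega$ onto $\mathcal W_k$. Write $\omega^{[k_0]}=\Psi_{k_0}^\top\theta_{k_0}$. For each level, write $\omega^{[k]}-\omega^{[k/2^d]}=\Psi_k^\top\theta_k$, so that $|\theta_k|\lesssim k^{-\beta/d}$. These pieces sum to $\omega$ up to a uniform error $O(\epsilon)$. Therefore
$$u^*:=\mathbb E^{(1)}[\Phi(\bar Q-\delta)]=\mathbb E\hat b+A_{k_0}\theta_{k_0}+\sum_kA_k\theta_k+O(\epsilon)$$
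in Euclidean norm. The space $U$ contains
$$\hat u=\hat b+\hat A_{k_0}\theta_{k_0}+\sum_k\hat\Pi_kA_k\theta_k .$$
Its first two terms have variance $O(m/N)=O(\epsilon^2)$. By Lemma 9,
$$\big(\mathbb E|\hat u-u^*|^2\big)^{1/2}\lesssim\epsilon+\sum_kk^{-\beta/d}\Big(\sqrt{k/D_k}+\sqrt{\ell m/N}+\sqrt{\ell k\sqrt m/N}\Big).$$

The middle terms sum to $O(k_0^{-\beta/d}\sqrt\ell\,\epsilon)=O(\epsilon)$. Put $S=(\sum_ka_k^{2/3})^{3/2}\ge\sum_ka_k$. The other terms sum to at most
$$S D^{-1/2}+S\sqrt{\ell\sqrt m/N}.\tag{12}$$
There are three cases.

- If $\beta<d/2$, then $S\lesssim\epsilon\sqrt{k_1}$. Since $D\gtrsim k_1$, the first term of (12) is $O(\epsilon)$. So is the second, by the last condition in (11).
- If $\beta=d/2$, then $S\lesssim\ell^{3/2}$ and $D\gtrsim\ell^3\epsilon^{-2}$. The first term is $O(\epsilon)$.
- If $\beta>d/2$, then $S\lesssim k_0^{1/2-\beta/d}$. The first term is $O(D^{-(\beta/2+d/4)/d})=O(\epsilon)$.

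In the last two cases, the second term is $O(\ell^2m^{1/4}/\sqrt N)=O(\sqrt{m/N})$. Thus $\mathbb E|\hat u-u^*|^2\lesssim\epsilon^2$ in all cases.

Choose $q$ with $\|\Phi^\top q-Q^{\rm agg}\|_\infty\lesssim\epsilon$, and let $\Sigma=\mathbb E\hat\Sigma\succeq I/\Upsilon$. By (5) and Bessel's inequality, $|\Sigma q-u^*|\lesssim\epsilon+e_V$. Also $\mathbb E|(\hat\Sigma-\Sigma)q|^2\lesssim m/N$. Hence
$$\mathbb E|\hat u-\hat\Sigma q|^2\lesssim\epsilon^2+e_V^2 .$$
By (T3), w.h.p. $\hat\Sigma\succeq I/(2\Upsilon)$, and then $|\hat\Sigma^{-1}\hat u-q|\lesssim|\hat u-\hat\Sigma q|$. Moreover, $\mathcal F_D$ approximates $\delta$ within $O(\epsilon)$.

The squared distance from $\bar Q$ to the space in step 4 therefore has mean $O(\epsilon^2+e_V^2)$. On the exceptional event we have bounded this distance by $\|\bar Q\|$. The space has dimension $O(D)$ and is independent of the target fold. Now (T2) and (11) give (6). ∎

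## C $Q^*$ Error Bounds with Logged Policies

For $\beta\le d/2$, the upper bound in (III) follows from that in (II). Let $\beta>d/2$, and choose $\epsilon$ as in B.3. Then $n'\lesssim\min\{n,N\}$, so the batches are available. Write $k=k_1$ and
$$\lambda=\sqrt{\ell k^2/n'}\asymp\sqrt\ell\,\epsilon^{1-d/(2\beta)} .$$
We have $\epsilon\lesssim\lambda\to0$ and $\lambda^H\lesssim\epsilon$.

**Lemma 10.** *For each $t<T$:*

*(i) $\|\hat\omega_t-\omega_t\|_\infty\lesssim\lambda$ w.h.p.;*

*(ii) $\mathbb E\|\mathcal T(\hat\omega_t-\omega_t)\|^2\lesssim\epsilon^2$ for every nonrandom $\mathcal T$ as in Lemma 8.*

*Proof.* We use induction on $t$.

*Step 1: the weights.* Assumption 1 and the clipping give $\hat W_t\asymp1$. With the earlier estimates held fixed, put $\hat\mu_t(x)=\mu_t^{(1)}(x)\,\mathbb E^{(1)}[\hat W_t\mid X=x]$. By the Markov property, the weighted source law of $(X,Y)$ has density $\hat\mu_tp_t^{(1)}$. Moreover, $\hat\mu_1=\mu_1^{(0)}$ and
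$$\hat\mu_{j+1}(y,a)=J\pi_{j+1}^{(0)}(a\mid y)\int\hat\mu_j\hat\omega_jp_j^{(1)}dx .$$
The true densities $\mu_j^{(0)}$ obey the same recursion with $\omega_j$. Write
$$\hat\mu_j\hat\omega_j-\mu_j^{(0)}\omega_j=(\hat\mu_j-\mu_j^{(0)})\hat\omega_j+\mu_j^{(0)}(\hat\omega_j-\omega_j).$$
The induction hypothesis then gives
$$\|\hat\mu_t-\mu_t^{(0)}\|_\infty\lesssim\lambda\ \text{ w.h.p.},\qquad\mathbb E\|\hat\mu_t-\mu_t^{(0)}\|^2\lesssim\epsilon^2.\tag{13}$$

*Step 2: the population solution.* Condition on the earlier stages. Let $\Gamma=\mathbb E\hat\Gamma_i$, $g=\mathbb E\hat g_i$ and $\theta^*=\Gamma^{-1}g$. The function $w^*=\Psi^\top\theta^*$ is the projection of $\omega_t\mu_t^{(0)}/\hat\mu_t$ onto $\mathcal W_k$ in $L^2(\hat\mu_tp_t^{(1)})$.

This projection acts cell by cell, onto polynomials of fixed degree, with a weight bounded above and below. It is therefore bounded on both $L^2$ and $L^\infty$. In either norm,
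$$\|w^*-\omega_t\|\lesssim\epsilon+\|\hat\mu_t-\mu_t^{(0)}\|.\tag{14}$$

*Step 3: the iteration.* By (T3), w.h.p. $\|\hat\Gamma_0^{-1}\|\lesssim1$ and $M=I-\hat\Gamma_0^{-1}\Gamma$ satisfies $\|M\|\lesssim\lambda$. Condition on such a $\hat\Gamma_0$. Then $\theta_i=(I-M^i)\theta^*+\xi_i$, where $\xi_0=0$ and
$$\xi_i=M\xi_{i-1}+\hat\Gamma_0^{-1}\eta_i,\qquad\eta_i=\hat g_i-g-(\hat\Gamma_i-\Gamma)\theta_{i-1}.$$
All these matrices are block diagonal, with one block of bounded size per cell. For any $\theta$, the norm $\|\Psi^\top\theta\|_\infty$ is comparable to $k$ times the largest block norm of $\theta$. Hence $\|\Psi^\top M^i\theta^*\|_\infty\lesssim\lambda^i$.

Given the past, $\eta_i$ is centered and its second moment matrix is at most
$$\frac C{n'}\iint\Psi\Psi^\top\{1+(\Psi^\top\theta_{i-1})^2\}\,dx\,dy .$$
Suppose $\mathbb E\xi_{i-1}\xi_{i-1}^\top\preceq CI/n'$. Then $\mathbb E(\Psi^\top\theta_{i-1})^2\lesssim1+k^2/n'\lesssim1$ at every point. The same matrix bound therefore holds for $\xi_i$, with a larger constant. After $H$ steps,
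$$\mathbb E\xi_H\xi_H^\top\preceq CI/n'.\tag{15}$$

Similarly, suppose $\|\Psi^\top\theta_{i-1}\|_\infty\lesssim1$. By (T3), every coordinate of $\eta_i$ is then w.h.p. $O(\sqrt{\ell/n'}+\ell k/n')=O(\lambda/k)$. Induction on $i$ gives $\|\Psi^\top\xi_H\|_\infty\lesssim\lambda$ w.h.p.

*Step 4: conclusion.* We have $\Psi^\top\theta_H=w^*+\Psi^\top\xi_H+O(\epsilon)$ uniformly. With (13) and (14), this proves (i). Since $\Upsilon^{-2}\le\omega_t\le\Upsilon^2$, the clipping is w.h.p. inactive. By (15) and the Hilbert–Schmidt bound in Lemma 8,
$$\mathbb E\|\mathcal T(\Psi^\top\xi_H)\|^2\lesssim k/n'\asymp\epsilon^2 .$$
Together with (13) and (14), this proves (ii). The exceptional events contribute $O(\epsilon^2)$ because $\hat\omega_t$ is bounded. ∎

In the backward pass, the source responses have regression function
$$Q_t^{\rm agg}+\gamma\int\hat\omega_t(\hat V-V_{t+1}^*)\,p_t^{(1)}dy+\gamma\int(\hat\omega_t-\omega_t)V_{t+1}^*\,p_t^{(1)}dy .$$
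The second term has norm $O(e_V)$. The third has mean squared norm $O(\epsilon^2)$ by Lemma 10(ii).

By (T2) and $m/N\lesssim\epsilon^2$, the source fit estimates $Q_t^{\rm agg}$ with risk $O(\epsilon^2+\mathbb Ee_V^2)$. The target residuals therefore have a regression function within the same mean squared distance of $\delta_t$. Applying (T2) over $\mathcal F_D$, with $D/n\lesssim\epsilon^2$, gives (6). ∎

## D Lower Bounds

### D.1 A Base Model and Three Elementary Bounds

Let $\iota$ be the reflection $y_1\mapsto1-y_1$ of $\mathcal S$. The words *even* and *odd* refer to $\iota$. Fix a smooth odd function $\chi$ with $|\chi|\le1$ and $\chi=1$ on $\{y_1\le3/8\}$.

Unless stated otherwise, both tasks have uniform initial states, policies and kernels. The reward is $1/2$ at stage 1, is $1/2+c_0\chi(s_2)$ at stage 2, and is zero afterwards. Here $c_0>0$ is small enough that $Q_2^*\in\mathcal C^\alpha$. Only stage 1 will be modified, and
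$$Q_1^*=r_1^{(0)}+\gamma/2+\gamma c_0\Delta,\qquad\Delta(x)=\int\chi(y)\,p_1^{(0)}(y\mid x)\,dy.\tag{16}$$

We use three standard facts.

- **Fano's inequality.** Let $m\ge64$. Consider at least $e^{m/16}$ laws of the data, each a mixture of models with a common $Q_1^*$. Suppose each is within Kullback–Leibler divergence $m/64$ of one fixed law. Then every test errs with average probability at least $1/2$. If the functions $Q_1^*$ are pairwise $\gtrsim\epsilon$ apart, then $\mathfrak R\gtrsim\epsilon^2$.
- **Packing.** By Hoeffding's inequality, a Hamming ball of radius $m/4$ in $\{\pm1\}^m$ has mass at most $e^{-m/8}$. Any set of mass at least $e^{-m/16}$ therefore contains at least $e^{m/16}$ points at mutual distance above $m/4$.
- **Bumps.** Consider $m$ disjoint cubes of volume $\asymp1/m$, each carrying a rescaled copy of a fixed smooth bump with height $O(\epsilon)$. Their sum has Hölder norm $O(\epsilon m^{\tau/d})$ of order $\tau$.

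The *standard calibration at order $\tau$* takes $m\asymp n^{d/(2\tau+d)}$ with $m\ge64$, and $\epsilon=cm^{-\tau/d}$ with $c$ small. For a packed family with separation $\gtrsim\epsilon$ and divergences $O(n\epsilon^2)$, it gives $\mathfrak R\gtrsim\mathcal E_n(\tau)$.

Let $h(s)$ range over a packed family of sums of $m$ bumps of heights $\pm\epsilon$. We obtain three bounds.

1. Bernoulli rewards with mean $1/2+h$ in both tasks give $\mathfrak R\gtrsim\mathcal E_{n+N}(\alpha)$.
2. Such rewards in the target only give $\mathfrak R\gtrsim\mathcal E_n(\alpha\vee\rho)$.
3. The ratio $\omega_1=1+h(s)\chi(y)$ gives $\Delta=h\int\chi^2$, and hence $\mathfrak R\gtrsim\mathcal E_n(\alpha\vee\beta)$.

The policies are uniform, so these bounds hold in all three settings.

**A two-scale geometry.** Let $k\le m$ be dyadic. Split the current-state space into $k$ cubes, indexed by $q$. On cube $q$ place a rescaled smooth bump $\phi_q\in[0,1]$ that equals $1$ on the concentric cube of half the side length. Split that smaller cube into $m/k$ subcubes, carrying bumps $\phi_{qi}\in[0,1]$.

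For the next state, let $B$ be the union of $[0,1/8]^d$ and its reflection. Fix a nonzero smooth $\psi$ with $|\psi|\le1$, supported inside the unit cube and antisymmetric about its center. Split $[0,1/8]^d$ into $k$ cubes. Let $\psi_j$ be the copy of $\psi$ on cube $j$, extended evenly to $B$. For a constant $c_\psi\in(0,1]$,
$$\int\psi_j=\int\psi_j^3=0,\qquad\int\psi_j^2=c_\psi/k .$$

For $\sigma\in\{\pm1\}^{k\times k}$ and $u>0$, put
$$z_\sigma(s,y)=u\,\chi(y)\sum_{q,j}\sigma_{qj}\phi_q(s)\psi_j(y).$$
This function is odd, and its Hölder norm of order $\beta$ is $O(uk^{\beta/d})$.

Call $f(s,y)$ *admissible* if it is even, vanishes for $y\notin B$, and satisfies $f\ge-1/2$ and $\int f\,dy=0$. By parity, $p_1^{(1)}=1+f$ and $p_1^{(0)}=(1+z_\sigma)(1+f)$ are then transition densities, and
$$\Delta=\int\chi z_\sigma(1+f)\,dy=\int\chi z_\sigma f\,dy.\tag{17}$$

### D.2 Arbitrary Kernels

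Take $m=k^2$, let $\bar\psi=\int\psi^+$, and put
$$f=\tfrac12\sum_{q,i}\phi_{qi}(s)\{k\psi_i^+(y)-\bar\psi\,\mathbf 1_B(y)\}.$$
This $f$ is admissible. Since $\int\phi_{qi}\le k^{-2}$, we have $|\int f\,ds|\le1/2$, so Assumption 1 holds for small $u$. By (17),
$$\Delta=\frac{c_\psi u}4\sum_{q,i}\sigma_{qi}\phi_{qi}.$$

The source law does not depend on $\sigma$. The divergence from the model with $z=0$ is at most $n\iint z_\sigma^2(1+f)\le nu^2$. Assumption 2 holds if $u\le cm^{-\alpha/d}$ and $u\le ck^{-\beta/d}=cm^{-\beta/(2d)}$. The standard calibration with $u=\epsilon$ gives
$$\mathfrak R\gtrsim\mathcal E_n\big(\alpha\vee(\beta/2)\big)\quad\text{in (I), even with logged policies.}\tag{18}$$

### D.3 The Term $N^{-\kappa}$

We show that in every setting
$$\mathfrak R\gtrsim\min\{\mathcal E_n(\alpha),N^{-\kappa}\}.\tag{19}$$
This follows from D.1 unless $\beta>\alpha$ and $d/\beta>2+d/(2\alpha)$, so assume both.

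For signs $v\in\{\pm1\}^m$ and $\sigma$, take
$$f_\sigma=\tfrac12\sum_{q,i,j}v_{qi}\sigma_{qj}\phi_{qi}(s)\psi_j(y).$$
Assumptions 1 and 3 hold for small $u$. Neither of the functions
$$z_\sigma f_\sigma=\frac u2\chi\sum_{q,i,j}v_{qi}\phi_{qi}\psi_j^2,\qquad\Delta=\frac{c_\psi u}2\sum_{q,i}v_{qi}\phi_{qi}$$
depends on $\sigma$. Let $\mathbb P_v$ be the law of the data averaged over uniform $\sigma$. Let $\mathbb P_\circ$ be the law under the base model.

Draw $\sigma,\sigma'$ independently, and put $Z=\sum_{q,j}\sigma_{qj}\sigma'_{qj}$. In $L^2(ds\,dy)$,
$$\langle f_\sigma,f_{\sigma'}\rangle=c_1Z/k^2,\qquad\langle z_\sigma,z_{\sigma'}\rangle=c_2Z/k^2,$$
with $0\le c_1\le1/4$ and $0\le c_2\le u^2$. Inner products between different types among $f$, $z$ and $zf$ vanish, either by parity or because $\int\psi_j^3=0$. Since $Z$ is a sum of $k^2$ independent signs,
$$\begin{aligned}\mathbb E_\circ\Big(\frac{d\mathbb P_v}{d\mathbb P_\circ}\Big)^2&=\mathbb E\Big(1+\frac{c_1Z}{k^2}\Big)^N\Big(1+\frac{(c_1+c_2)Z}{k^2}+\|z_\sigma f_\sigma\|^2\Big)^n\\&\le\exp\Big\{nu^2+\frac{(n+N)^2}{2k^2}\Big\}.\end{aligned}$$
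By Jensen's inequality, the exponent bounds ${\rm KL}(\mathbb P_v\|\mathbb P_\circ)$.

Let $\epsilon^2=c'\min\{\mathcal E_n(\alpha),N^{-\kappa}\}$. Round $\epsilon^{-d/\beta}$ and $\epsilon^{-d/\alpha}$ up to dyadic numbers $k$ and $m$. Take $u=c\epsilon$, with $c$ small enough for Assumption 2. For a constant $c''$ that tends to zero with $c'$,
$$n\le c''\epsilon^{-2-d/\alpha}\le c''\epsilon^{-d/\beta-d/(2\alpha)}\le c''k\sqrt m,\qquad N\le c''k\sqrt m .$$
For small $c'$, we thus have $m\ge64$ and divergence at most $m/64$. Fano's inequality over a packing of the signs $v$ proves (19).

### D.4 Concealment by the Behavior Policy

Let $B'$ be the union of $\{1/4\le y_1\le3/8\}$ and its reflection. It is disjoint from $B$. Fix $\omega_\circ(y)=1+g(y)$, where $g\ne0$ is smooth, even and supported in $B'$. Require that $\int g=0$ and that $g$ has Hölder norm at most $1/8$ of order $\beta$.

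The functions $1$ and $\omega_\circ$ are linearly independent on $B'$. We can therefore fix bounded functions $h_0$ (even) and $h_1$ (odd), supported in $B'$, with
$$\int h_0=1,\qquad\int\omega_\circ h_0=0,\qquad\int\chi\omega_\circ h_1=1 .$$

**Lemma 11.** *Let $f$ be admissible with $|f|\le1/2$. Let $z=z_\sigma$, with $uk^{\beta/d}$ below a small constant. Put*
$$\Delta_\sigma(s)=\int\chi z(1+f)\,dy,\qquad\Lambda(s)=\int\frac{z^2}{1-z^2}(1+f)\,dy .$$
*For all $n,N$, there is a prior on pairs of tasks with the following properties.*

*(a) Every pair satisfies Assumptions 1 and 3, and has $\omega_1=\omega_\circ+z\in\mathcal C^\beta$ and $\Delta=\Delta_\sigma$ in (16).*

*(b) The law of the data is within total variation $1/4$ of an ideal experiment with independent trajectories. In that experiment $(s_1,a_1)$ is uniform, and $s_2$ has conditional density*
$$1+f\ \text{ in the source},\qquad\omega_\circ+f+\omega_\circ(\Delta_\sigma h_1-\Lambda h_0)\ \text{ in the target}.\tag{20}$$

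Since $z_\sigma^2$ does not depend on $\sigma$, neither does $\Lambda$. The ideal experiment thus depends on $\sigma$ only through $\Delta_\sigma$.

*Proof.* Put $\omega=\omega_\circ+z$ and
$$\eta=-\frac z{1+z}(1+f)+\Delta_\sigma h_1-\Lambda h_0 .$$
Use parity, the disjointness of $B$ and $B'$, and the identity $z/(1+z)=(z-z^2)/(1-z^2)$. For every $s$, they give
$$\int\eta\,dy=\Lambda-\Lambda=0,\qquad\int\omega\eta\,dy=0,\qquad\int\chi\omega\eta\,dy=-\Delta_\sigma+\Delta_\sigma=0.\tag{21}$$
Likewise, $\int\omega(1+f)\,dy=1$ and $\int\chi\omega(1+f)\,dy=\Delta_\sigma$.

Partition $\mathcal S$ into at least $4(n+N)^2$ equal small cubes. Let $\vartheta(s)$ be constant on each of them, with independent values uniform on $[0,2\pi)$. Set
$$\xi(s,a)=\sqrt2\cos\big(\vartheta(s)+2\pi a/J\big).$$
Then $\sum_a\xi(s,a)=0$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Define
$$\pi_1^{(0)}(a\mid s)=\frac{1+\xi/2}J,\qquad p_1^{(1)}=1+f+2\xi\eta,\qquad p_1^{(0)}=\omega\,p_1^{(1)} .$$

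By (21), both kernels integrate to one and $\Delta=\Delta_\sigma$ for every $\vartheta$. Since $\|\eta\|_\infty\lesssim u$, for small $u$ we have $p_1^{(1)}\in[3/8,13/8]$ and $\omega\in[3/4,5/4]$. Also $1+\xi/2\in[1/4,2]$. The stage-2 state densities are averages of the kernels, so they obey the same bounds. This proves (a).

With probability at least $3/4$, the $n+N$ initial states lie in distinct small cubes. Given such states, the relevant values of $\vartheta$ are independent, and we can average each trajectory separately. The conditional density of $(a_1,s_2)$ becomes $1+f$ in the source. In the target it becomes
$$\mathbb E\big[(1+\xi/2)\,\omega\,(1+f+2\xi\eta)\big]=\omega(1+f+\eta).$$
This equals $1+f$ on $B$, and $\omega_\circ(1+\Delta_\sigma h_1-\Lambda h_0)$ off $B$. These are the densities in (20), which proves (b). ∎

**Proof of Proposition 4.** Take $k=1$, $f=0$, a small constant $u$, and $\sigma=\pm1$. Both choices have $\Delta_\sigma=0$, so Assumption 2 holds and the two ideal experiments coincide. The two mixtures are within total variation $1/2$ of each other. Their ratios are a fixed positive distance $2\|z_\sigma\|$ apart. Le Cam's two-point inequality completes the proof. ∎

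### D.5 The Exponent $\beta/2+d/4$

Take $m=k^2$. Since $k$ is a power of two, there is a $k\times k$ Hadamard matrix $\mathsf H$. Put
$$f=\tfrac12\sum_{q,i,j}\mathsf H_{ij}\phi_{qi}(s)\psi_j(y),\qquad O=I_k\otimes\mathsf H/\sqrt k,\qquad u=\epsilon\sqrt k .$$
The matrix $O$ is orthogonal. By (17),
$$\Delta_\sigma=\frac{c_\psi\epsilon}2\sum_{q,i}(O\sigma)_{qi}\phi_{qi},\qquad\|\Delta_\sigma-\Delta_{\sigma'}\|^2\asymp\epsilon^2\,\frac{|\sigma-\sigma'|^2}m.\tag{22}$$

To keep $Q_1^*$ smooth, we must control the coordinates of $O\sigma$. For uniform $\sigma$, each coordinate exceeds $\tau$ in absolute value with probability at most $2e^{-\tau^2/2}$. Hence there is an absolute constant $K$ for which the nearest integer to $(O\sigma)_{qi}/K$ has Shannon entropy at most $1/16$. The vector of these integers has entropy at most $m/16$, so one of its values has probability at least $e^{-m/16}$.

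Choose a packing within the set of $\sigma$ that give this value, and fix a member $\sigma^0$. All members satisfy
$$\max_{q,i}|(O\sigma-O\sigma^0)_{qi}|\le K .$$
Give both tasks the deterministic first reward $1/2-\gamma c_0\Delta_{\sigma^0}$, and use the priors of Lemma 11. By (16),
$$Q_1^*=(1+\gamma)/2+\gamma c_0(\Delta_\sigma-\Delta_{\sigma^0}),$$
which is a constant plus $m$ bumps of height $O(\epsilon)$.

Assumption 2 and the hypothesis of Lemma 11 hold provided
$$\epsilon\le cm^{-\alpha/d}\qquad\text{and}\qquad\epsilon\le ck^{-\beta/d-1/2}=cm^{-(\beta/2+d/4)/d}.$$
The densities in (20) are bounded below. By (22), the ideal experiments for $\sigma$ and $\sigma^0$ have divergence $O(n\epsilon^2)$, whatever the value of $N$. Also by (22), the functions $Q_1^*$ are pairwise $\gtrsim\epsilon$ apart.

Apply the standard calibration at order $\alpha\vee(\beta/2+d/4)$. The testing error is at least $1/2$ in the ideal experiment, and hence at least $1/4$ in the actual one. Thus
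$$\mathfrak R\gtrsim\mathcal E_n\big(\alpha\vee(\beta/2+d/4)\big)\quad\text{in (II)}.\tag{23}$$

### D.6 Completion of the Proof of Theorem 6

Combining D.1 with (18), (19) and (23) shows that, in each setting,
$$\mathfrak R\gtrsim\max\Big\{\mathcal E_n(\alpha\vee\beta_*),\ \ \mathcal E_{n+N}(\alpha),\ \ \min\{\mathcal E_n(\alpha),N^{-\kappa}\}\Big\}.$$
The first entry equals $\min\{\mathcal E_n(\alpha),\mathcal E_n(\beta_*)\}$. The second is comparable to $\min\{\mathcal E_n(\alpha),\mathcal E_N(\alpha)\}$. The maximum is therefore comparable to the right side of (4). The upper bounds were proved in Appendices B and C. ∎
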